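\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{The Accessible Lasso Models\\ of Designs with Independent Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signed model is \emph{accessible} if the lasso selects it for some response vector. Sepehri and Harris \cite{SH} showed that if an $n\times\rho n$ design has iid symmetric entries, then a given model of size $\kappa n$ is inaccessible with high probability when $\kappa>1/2$ and $\rho$ is large. Under the same hypothesis, we show that the best possible replacement for $1/2$ is $1/(2\log\rho-\log\log\rho+O(1))$. More generally, if $L=\log(p/k)$ and $k$ exceeds a fixed power of $L$, a model using $k$ of $p$ variables needs $k(2L-3\log L-C)$ observations to be accessible. No moments are assumed, and the law of the entries may depend on the dimensions. Gaussian entries attain this bound up to the constant $C$, so no symmetric law, however sparse or heavy-tailed, saves more than $O(k)$ observations over the Gaussian. It also follows that no accessible model contains more than about $n/(2\log\rho)$ of the true signed variables.
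\end{abstract}

\tableofcontents

\section{Introduction}

The lasso \cite{Tib} is often used to decide which variables enter a regression, and with which signs. The design matrix rules out many answers before any response has been observed. If the true model is one of these, then strong signals, low noise and careful tuning are all of no help.

Sepehri and Harris \cite[Theorem 4.1]{SH} proved that this is the fate of large models. Let the design be $n\times p$ with iid symmetric entries, let the true model have size $k$, and suppose that $p/n\to\rho$ and $k/n\to\kappa$. They showed that the true model is ruled out with probability tending to one if
\begin{equation}\label{eq:SH}
\kappa>\frac12\qquad\text{and}\qquad \rho>\frac{\kappa}{\kappa-1/2}.
\end{equation}
For Gaussian entries the critical value of $\kappa$ is much smaller, about $1/(2\log\rho)$ for large $\rho$ \cite{DT}. The same value is known to hold under moment conditions \cite{BLM,OT}, whereas \eqref{eq:SH} needs none.

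In this paper, we will remove the moment conditions at the cost of an additive constant in $1/\kappa$. Theorem \ref{thm:main} and its corollaries show that, for large $\rho$, condition \eqref{eq:SH} may be replaced by
\[
\kappa>\frac{1}{2\log\rho-\log\log\rho-C},
\]
and that only the absolute constant $C$ can be improved. The theorem is nonasymptotic, and also covers $p$ much larger than $n$.

We use the notation of \cite{SH}. The design $X_0\in\R^{n\times p}$ has columns $x_1,\dots,x_p$ and entries $x_{ij}$, and $X=(X_0,-X_0)$. After splitting each coefficient into positive and negative parts, the lasso with parameter $\lambda>0$ reads
\begin{equation}\label{eq:lasso}
\min_{\beta\in\R^{2p},\ \beta\ge0}\ \frac12\|y-X\beta\|_2^2+\lambda 1^T\beta .
\end{equation}
A \emph{signed model} is a set $S\subset\{1,\dots,2p\}$ containing no pair $\{j,p+j\}$, and $X_S$ is the corresponding submatrix of $X$. Let
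\[
A_S=\{y\in\R^n:\ \text{\eqref{eq:lasso} has a unique solution, and its support is } S\},
\]
and call $S$ \emph{accessible} if $A_S\neq\emptyset$. Uniqueness is a standing assumption in \cite{SH}. We have put it in the definition so that laws with atoms are covered too.

We call $X_0$ a \emph{symmetric design} if its entries are independent, each is symmetric about zero, and entries in the same row have the same law. Every matrix with iid symmetric entries is an example. Logarithms are natural, and $C,c$ denote positive absolute constants that may change between appearances.

\section{Geometry of accessibility}

Let $\mathcal{CH}(X)$ be the convex hull of the columns of $X$. A \emph{certificate} for $S$ is a vector $\theta\in\R^n$ with $X_S^T\theta=1$ and $X^T\theta\le1$. It describes a supporting hyperplane of $\mathcal{CH}(X)$ through the columns of $X_S$. We call it \emph{strict} if the coordinates of $X^T\theta$ outside $S$ are less than one. The following characterization is known in several forms \cite{SH,ZYC,ST}.

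\begin{lemma}[Certificates]\label{lem:cert}
The following are equivalent:
\begin{enumerate}
\item[(i)] $S$ is accessible;
\item[(ii)] some $\beta\ge0$ with support $S$ is the unique minimizer of $1^T\beta'$ subject to $\beta'\ge0$ and $X\beta'=X\beta$;
\item[(iii)] $X_S$ has linearly independent columns, and $S$ has a strict certificate.
\end{enumerate}
Subsets of accessible models are accessible, and the set of designs for which a given model is accessible is open.
\end{lemma}

\begin{proof}
A unique solution of \eqref{eq:lasso} satisfies (ii). If (ii) holds, then $\beta$ is a vertex of the feasible set, so $X_S$ has independent columns, and strict complementary slackness for linear programs gives a strict certificate. If (iii) holds, take $y=X_S1+\lambda\theta$. The indicator vector of $S$ satisfies the KKT conditions for \eqref{eq:lasso}. Every solution has the same residual $\lambda\theta$, and so is supported in $S$. Linear independence then gives uniqueness.

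For $S'\subset S$, choose $u$ such that $X_S^Tu$ is the indicator of $S\setminus S'$. Then $\theta-\delta u$ is a strict certificate for $S'$ for small $\delta>0$. Finally, if $X_0$ is perturbed slightly, the new $X_S$ has independent columns and $\theta+X_S(X_S^TX_S)^{-1}(1-X_S^T\theta)$ is a strict certificate.
\end{proof}

A certificate confines all $p$ columns to a slab. The next lemma shows that, for the shortest certificate, this slab is also likely to contain a fresh column. The proof is the stable compression argument of Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ}.

\begin{lemma}[The Shortest Certificate]\label{lem:short}
Let $\xi,x_1,\dots,x_p$ be iid vectors in $\R^n$, and put $Q(\theta)=P(|\langle\theta,\xi\rangle|>1)$. Let $S=\{1,\dots,k\}$. Suppose that $L=\log(p/k)$ exceeds a sufficiently large absolute constant and that $n\le2kL$. With probability at least $1-e^{-kL}$, either $S$ has no certificate, or its certificate $\hat\theta$ of least Euclidean norm satisfies
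\[
Q(\hat\theta)\le q:=30Le^{-L}.
\]
\end{lemma}

\begin{proof}
For $R\subset\{k+1,\dots,p\}$, let $\theta_R$ be the shortest vector with $\langle\theta,x_j\rangle=1$ for $j\le k$ and $|\langle\theta,x_j\rangle|\le1$ for $j\in R$, when there is one. Suppose that $\hat\theta$ exists. By Carath\'eodory's theorem for cones, its KKT conditions hold with at most $n$ nonzero multipliers on the inequality constraints. Hence $\theta_R=\hat\theta$ whenever $R$ contains the corresponding indices.

Let $d=\lceil2kL\rceil\ge n$, and divide $\{k+1,\dots,p\}$ into $2d$ fixed groups of nearly equal size. Then $\hat\theta=\theta_R$ for some union $R$ of $d$ groups. For a fixed such $R$, the other groups contain at least $(p-k)/2-d\ge p/3$ columns, which are independent of $\theta_R$. The probability that $Q(\theta_R)>q$ and yet $\theta_R$ satisfies their constraints is at most $e^{-qp/3}=e^{-10kL}$. There are at most $4^d\le e^{5kL}$ choices of $R$.
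\end{proof}

\section{Bounding the fraction of accessible models}

Our main theorem concerns large $p/n$. We first record a short counting argument which weakens \eqref{eq:SH} for every $\rho>1$. It combines the Dehn--Sommerville equations with central symmetry, as do the upper bounds of Adin and Stanley for centrally symmetric spheres (see \cite{Nov}). Write $\mathrm{KL}(a,s)=a\log\frac as+(1-a)\log\frac{1-a}{1-s}$.

\begin{theorem}[Large Models]\label{thm:count}
Let $k\le n<p$, and suppose that $s:=1-(1-k/p)^2>n/p$. For any $X_0$, the fraction of the $2^k\binom pk$ signed models of size $k$ that are accessible is at most
\[
(p+1)\exp\left(-\frac p2\,\mathrm{KL}(n/p,s)\right).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:cert}, a small generic perturbation loses no accessible models. So we may assume that $\mathcal{CH}(X)$ is a simplicial $n$-dimensional polytope. Let $f_{i-1}$ count its proper faces with $i$ vertices, with $f_{-1}=1$. There are at most $f_{k-1}$ accessible models of size $k$. The $h$-vector of the polytope, defined by
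\[
F(z):=\sum_{i=0}^nf_{i-1}z^i=\sum_{j=0}^nh_jz^j(1+z)^{n-j},
\]
satisfies $h_j=h_{n-j}\ge0$ \cite[Chapter 8]{Zie}. Therefore
\[
\frac{F(z)}{(z(1+z))^{n/2}}=\sum_jh_j\cosh\big((n/2-j)\log(1+1/z)\big)
\]
is nonincreasing in $z>0$. Also $F(z)\le(1+2z)^p$, since no proper face contains two antipodal vertices.

The function $\sigma(z)=1-(1+2z)^{-2}$ is increasing, and
\[
\frac{(4z(1+z))^{n/2}}{(1+2z)^p}=\sigma(z)^{n/2}(1-\sigma(z))^{(p-n)/2}.
\]
Choose $w<z$ with $\sigma(w)=n/p$ and $\sigma(z)=s$. Comparing $F(z)$ with $F(w)$ gives
\[
\frac{f_{k-1}z^k}{(1+2z)^p}\le\frac{F(z)}{(1+2z)^p}\le\exp\left(-\frac p2\,\mathrm{KL}(n/p,s)\right).
\]
Finally, $2z/(1+2z)=k/p$. Thus $2^k\binom pkz^k/(1+2z)^p$ is the probability of the mode of a binomial distribution with $p$ trials, and is at least $1/(p+1)$.
\end{proof}

In a symmetric design, all signed models of size $k$ are equally likely to be accessible. So for $\rho>1$, a given one is accessible with exponentially small probability when $\kappa(1+\sqrt{1-1/\rho})>1$. Condition \eqref{eq:SH} says $2\kappa(1-1/\rho)>1$, and is strictly more restrictive. Both conditions require $\kappa>1/2$. To go further, we will use the independence of the entries.

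\section{Bounding tail probabilities without moments}\label{sec:tails}

Lemma \ref{lem:short} produces a sum of independent symmetric variables that rarely exceeds one. Our first two lemmas show that, once a few terms are discarded, such a sum has a large rate function. The last two limit the value of this rate function that $k$ sampled columns can achieve together.

Throughout this section, $L$ exceeds a sufficiently large absolute constant, and $n,k,h$ satisfy
\begin{equation}\label{eq:standing}
n\le2kL,\qquad 7\log L\le h\le L^{1/4},\qquad k\ge e^{16h}.
\end{equation}
We keep $q=30Le^{-L}$, and set
\[
b=\frac{7h}{L},\qquad\alpha=\frac{e^{-h}}k,\qquad\gamma=e^{-15h},\qquad m=\left\lfloor \frac k{L^4}\right\rfloor .
\]

One elementary fact will be used repeatedly. Let $\eta_i$ be independent and symmetric, and let $D$ be a set of indices depending only on the magnitudes $|\eta_i|$. Then for every $u$,
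\begin{equation}\label{eq:sub}
P\Big(\sum_i\eta_i>u\Big)\ge\frac12P\Big(\sum_{i\in D}\eta_i>u\Big),
\end{equation}
and likewise with $\ge u$ in both events. Indeed, given the magnitudes, the sum outside $D$ is symmetric and independent of the sum over $D$.

\begin{lemma}[Few Exceptional Terms]\label{lem:few}
Let $\eta_1,\dots,\eta_n$ be independent and symmetric. Suppose that their sum $Z$ has no atoms and that $P(Z>1)\le q$. Choose $r>0$ with $P(Z>1-r)=e^{-L/2}$. Then there is a set $I$ of at most $m$ indices such that, for $i\notin I$,
\begin{equation}\label{eq:regular}
P(|\eta_i|>br)\le\alpha,\qquad \E\big[\eta_i^2\,1\{|\eta_i|\le br\}\big]\le\gamma r^2 .
\end{equation}
\end{lemma}

\begin{proof}
Such an $r$ exists because $q<e^{-L/2}$. Write $Z_B=\sum_{i\in B}\eta_i$, and call $B$ \emph{strong} if $P(Z_B>r)>e^{-L/3}$.

We claim that there cannot be $K=\lceil L\rceil$ disjoint strong sets. If there were, their sums would all be positive with probability at most $2^{-K}\le e^{-L/2}/2$. One of the sets would then satisfy $P(Z>1-r,\ Z_B\le0)\ge e^{-L/2}/(2K)$. By independence,
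\[
P(Z>1)\ge P(Z-Z_B>1-r)\,P(Z_B>r)\ge\frac{e^{-5L/6}}{2K}>q,
\]
a contradiction.

Put $N=\lceil1/b\rceil\le L/(6h)$ and $u=\lceil5ke^{-h}\rceil$, so that $5e^{-2h}\le u\alpha\le1$. Suppose that $B$ consists of $Nu$ indices violating the first inequality in \eqref{eq:regular}, and divide it into $N$ blocks of size $u$. Each block contains a term of magnitude greater than $br$ with probability at least $1-(1-\alpha)^u\ge u\alpha/2$. Select the first such term in each block that has one. If $N$ terms are selected and all are positive, their sum exceeds $r$. By \eqref{eq:sub},
\[
P(Z_B>r)\ge\tfrac12(u\alpha/4)^N\ge\tfrac12(5/4)^Ne^{-2hN}>e^{-L/3}.
\]
So $B$ is strong. By the claim, fewer than $KNu\le L^2+2kL^{-5}$ indices violate the first inequality.

Now suppose that $B$ consists of $\lceil2/\gamma\rceil$ indices violating the second inequality. The variable $V=r^{-1}\sum_{i\in B}\eta_i1\{|\eta_i|\le br\}$ has variance $\sigma^2>2$. Its terms are bounded by one, so $\E V^4\le3\sigma^4+\sigma^2\le4\sigma^4$. The Paley--Zygmund inequality gives $P(V^2>1)\ge1/16$. By symmetry and \eqref{eq:sub}, $P(Z_B>r)\ge1/64$, and $B$ is strong. Hence fewer than $K\lceil2/\gamma\rceil\le6kL^{-6}$ indices violate the second inequality. The two counts add up to at most $m$.
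\end{proof}

Our rate functions will be built from
\[
g(u)=\frac{u^2}4+\frac{\cosh u-1}2 .
\]
Comparing power series shows that, for $u\in\R$ and $0\le s\le1$,
\begin{equation}\label{eq:g}
\frac{u^2}2\le g(u)\le\cosh u-1,\qquad g(u)\ge2\Big(\cosh\frac u2-1\Big),\qquad g(su)\le s^2g(u).
\end{equation}
The next proof uses exponential tilting and the Berry--Esseen theorem, following Bahadur and Rao \cite{BR}. The gap between $g$ and $\cosh-1$ pays for the error of the normal approximation, which makes the result uniform over all laws.

\begin{lemma}[Small Tails Force a Large Rate]\label{lem:rate}
There is an absolute constant $C_0\ge1$ such that the following holds with
\[
L_0=L-\tfrac32\log L-C_0 .
\]
Let $\eta_i$ be finitely many independent symmetric variables with $|\eta_i|\le b$ and $\E\eta_i^2\le\gamma$. If $\tau\ge0$ and $P(\sum_i\eta_i>1)\le2qe^\tau$, then
\[
\Gamma:=\sup_{t\ge0}\Big\{t-\sum_i\E g(t\eta_i)\Big\}\ge L_0-\tau .
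\]
\end{lemma}

\begin{proof}
For $0<t\le2L$ put $Y_i=t\eta_i$, so that $|Y_i|\le tb\le14h$, and define
\[
\nu_i=\E\cosh Y_i-1,\qquad\mu_i=\E Y_i\sinh Y_i,\qquad v_i=\E Y_i^2\cosh Y_i .
\]
Then $0\le2\nu_i\le\mu_i\le v_i\le4L^2\gamma e^{14h}\le1/L$. The function $\Lambda(t)=\sum_i\log\E e^{t\eta_i}=\sum_i\log(1+\nu_i)$ satisfies $\Lambda'(0)=0$ and
\[
t\Lambda'(t)=\sum_i\frac{\mu_i}{1+\nu_i}.
\]
If $\Lambda'(2L)\le1$, then at $t=2L$ we have $\sum\nu_i\le\frac12\sum\mu_i\le L+\frac12$. In this case $\Gamma\ge L-\frac12$ by \eqref{eq:g}, and we are done.

Otherwise, fix $t\in(0,2L)$ with $\Lambda'(t)=1$. Then $t\le\sum\mu_i\le2t$. It follows that $\sum\nu_i\le2L$ and $\sum\nu_i^2\le1$, so
\begin{equation}\label{eq:poisson}
\sum_i\nu_i\le\Lambda(t)+1 .
\end{equation}
Let $Y=\sum Y_i$, and let $P_t$ have density $e^{Y-\Lambda(t)}$ with respect to $P$. Put
\[
V_2=\sum_iv_i\ge t,\qquad V_3=\sum_i\E|Y_i|^3\cosh Y_i .
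\]
Under $P_t$ the $Y_i$ are independent, and $Y$ has mean $t$ and variance
\[
\sigma^2=\sum_i\left(\frac{v_i}{1+\nu_i}-\frac{\mu_i^2}{(1+\nu_i)^2}\right)\in[V_2/2,\,V_2].
\]
The third absolute central moments of the $Y_i$ under $P_t$ sum to at most $8V_3$. By the Berry--Esseen theorem, the distribution function of $(Y-t)/\sigma$ under $P_t$ is within $8V_3/\sigma^3$ of the standard normal one. Hence, for $0<w\le\sigma$,
\[
P_t(t<Y\le t+w)\ge\frac w{5\sigma}-\frac{32V_3}{\sigma V_2}.
\]
Take $w=\min(1,\sigma/2)+160V_3/V_2$. This is at most $\sigma$, since $t\le\min(2L,2\sigma^2)$ gives $V_3/V_2\le tb\le14L^{-1/4}\sigma$. The right side above is then at least $1/(10\sqrt{1+V_2})$. Undoing the tilt,
\begin{equation}\label{eq:tilt}
2qe^\tau\ge P(Y>t)\ge\frac{e^{\Lambda(t)-t-w}}{10\sqrt{1+V_2}} .
\end{equation}

Let $D=\sum_i\E(\cosh Y_i-1-Y_i^2/2)\ge0$, so that $\sum\E g(Y_i)=\sum\nu_i-D/2$. By \eqref{eq:poisson} and \eqref{eq:tilt},
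\begin{equation}\label{eq:slack}
\Gamma\ge L-\log L-\tau-C+\frac D2-w-\frac12\log(1+V_2).
\end{equation}
For $|u|\ge1$ we have $\cosh u\le36(\cosh u-1-u^2/2)$, and for $|u|\le1$ we have $u^2\cosh u\le2u\sinh u$. Splitting each expectation at $|Y_i|=1$ gives
\[
V_3\le V_2+36(tb)^3D,\qquad V_2\le4t+36(tb)^2D .
\]
Since $t\le V_2$, $t\le2L$ and $b\le7L^{-3/4}$, these imply
\[
w\le C+CL^{-1/4}D,\qquad\log(1+V_2)\le\log(9L)+CL^{-1/2}D .
\]
For large $L$, the term $D/2$ in \eqref{eq:slack} absorbs both multiples of $D$, leaving $\Gamma\ge L-\frac32\log L-\tau-C$.
\end{proof}

We now turn to the sampled columns. Each row can contribute at most $1/2$ to the rate on average. This is where the constant $2$ in the main theorem comes from.

\begin{lemma}[Contribution of the Rows]\label{lem:rows}
Let $(z_{ij})$ be an $n\times k$ symmetric design whose entries are bounded and have positive variance. For $M\subset\{1,\dots,k\}$, define
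\[
J_i(M)=\sup_{u\in\R}\Big\{u\sum_{j\in M}z_{ij}-k\,\E g(uz_{i1})\Big\}\ge0 .
\]
For each fixed $M$ and each $0<\zeta\le1$,
\[
P\Big(\sum_{i=1}^nJ_i(M)>\frac n2+\zeta kL\Big)\le e^{-c\zeta^2kL}.
\]
\end{lemma}

\begin{proof}
Fix $i$, let $R=\sum_{j\in M}z_{ij}$, and write $J_i(M)=\psi(R)$. The function $\psi$ is even, convex and unbounded. By \eqref{eq:g}, $0\le\psi(R)\le R^2/(2k\E z_{i1}^2)$. In particular, $\E J_i(M)\le1/2$.

For $a>0$, choose $R_a>0$ with $\psi(R_a)=a$, and let $u\ge0$ attain the supremum defining $\psi(R_a)$. By Markov's inequality and \eqref{eq:g},
\[
P(R\ge R_a)\le\exp\Big(-\frac{uR_a}2+k\,\E\Big[\cosh\frac{uz_{i1}}2-1\Big]\Big)\le e^{-a/2}.
\]
Thus $P(J_i(M)>a)\le2e^{-a/2}$. Using $e^x\le1+x+x^2e^x$ for $x\ge0$, we obtain an absolute $C_1\ge1$ such that
\[
\E e^{sJ_i(M)}\le1+s/2+C_1s^2\qquad(0\le s\le1/4).
\]
The rows are independent, so the probability in the lemma is at most $\exp(C_1ns^2-s\zeta kL)$. Take $s=\zeta/(4C_1)$ and use $n\le2kL$.
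\end{proof}

It remains to control the exceptional terms of Lemma \ref{lem:few}. Call a set $\{x\in\R^n:\langle\theta,x\rangle\ge u\}$ a \emph{sparse half-space} if $\theta$ has at most $m$ nonzero coordinates. We use the double sampling argument of Vapnik and Chervonenkis \cite{VC}, with a larger second sample as in \cite{KPW}.

\begin{lemma}[Sparse Half-Spaces]\label{lem:sparse}
Let $x_1,\dots,x_k$ be iid in $\R^n$, let $1\le l\le L$, and let $a\ge9ke^{-l/2}$. The probability that some sparse half-space of probability at most $e^{-l}$ contains at least $a$ of these points is at most $\exp(Ck/L^3-al/2)$.
\end{lemma}

\begin{proof}
Extend the sample to $K=\lceil ke^l\rceil$ iid points. Given a half-space as in the statement, the expected number of new points in it is at most $k$. So with conditional probability at least $1/2$, it contains at most $3k$ of all $K$ points.

Condition on the unordered sample of size $K$. The original points form a uniformly random $k$-element subset of it. With $a'=\lceil a\rceil$, a fixed set of at most $3k$ points contains at least $a$ original points with probability at most
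\[
\binom k{a'}(3e^{-l})^{a'}\le\left(\frac{3eke^{-l}}a\right)^{a'}\le e^{-al/2}.
\]
Half-spaces in $\R^m$ have VC dimension $m+1$. Choosing the coordinates and then applying Sauer's lemma, we see that sparse half-spaces cut out at most
\[
\left(\frac{3ekL}m\right)^m\left(\frac{eK}{m+1}\right)^{m+1}\le e^{Ck/L^3}
\]
subsets of the $K$ points. A union bound finishes the proof.
\end{proof}

\section{Model selection inconsistency}

We can now prove the main result. A certificate forces a rate of about $L_0$ on each of the $k$ columns in the model, while the $n$ rows can supply only about $n/2$ in total.

\begin{theorem}[Distribution-Free Inaccessibility]\label{thm:main}
There are absolute constants $C_*,c>0$ with the following property. Let $X_0$ be an $n\times p$ symmetric design, and let $S$ be a signed model of size $1\le k\le p/3$. Put
\[
L=\log\frac pk,\qquad\Delta=2L-3\log L-\frac nk .
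\]
If $\Delta\ge C_*$ and $k\ge L^{C_*}$, then
\[
P(A_S\ne\emptyset)\le\exp\left(-c\,\frac{\Delta^2}{L^2}\,k\,\min\{L^{1/4},\log k\}\right).
\]
\end{theorem}

\begin{proof}
Permuting the columns and changing their signs, we may assume that $S=\{1,\dots,k\}$. We may also assume that the entries have no atoms. Indeed, adding independent centered Gaussian noise of variance $1/N$ to each entry gives a symmetric design without atoms. Accessibility is an open condition by Lemma \ref{lem:cert}, so Fatou's lemma transfers the bound to $X_0$ as $N\to\infty$.

Since $C_*\le\Delta\le2L$, taking $C_*$ large makes $L$ as large as we need. With $C_*\ge112$, the conditions \eqref{eq:standing} then hold for $h=\min\{L^{1/4},(\log k)/16\}$. We use the notation of Section \ref{sec:tails}, and put
\[
\zeta=\frac\Delta{10L}\in\Big[\frac1L,\frac15\Big],\qquad\epsilon=\zeta^2 .
\]
Let $\xi$ be an independent copy of a column. Let $\ell_i$ be the smallest number with $P(|\xi_i|>\ell_i)\le\alpha$, and define $J_i(M)$ from the truncated entries $z_{ij}=x_{ij}1\{|x_{ij}|\le\ell_i\}$. These have positive variance because there are no atoms. Call column $j$ \emph{clean} if $z_{ij}=x_{ij}$ for all $i$.

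Consider the following events.
\begin{enumerate}
\item[(a)] The conclusion of Lemma \ref{lem:short} holds.
\item[(b)] At most $\epsilon k$ of the first $k$ columns are not clean.
\item[(c)] $\sum_iJ_i(M)\le n/2+\zeta kL$ for every $M\subset\{1,\dots,k\}$ with $|M|\ge(1-2\epsilon)k$.
\item[(d)] For every integer $1\le l\le L$, every sparse half-space of probability at most $e^{-l}$ contains fewer than $a_l:=9ke^{-l/2}+2\epsilon kh/l$ of the first $k$ columns.
\end{enumerate}
Event (a) fails with probability at most $e^{-kL}$. A column fails to be clean with probability at most $n\alpha\le2Le^{-h}$, so (b) fails with probability at most $(en\alpha/\epsilon)^{\epsilon k}\le(2eL^3e^{-h})^{\epsilon k}$. There are at most $(e/(2\epsilon))^{2\epsilon k}\le L^{5\epsilon k}$ sets $M$ in (c), so by Lemma \ref{lem:rows} it fails with probability at most $L^{5\epsilon k}e^{-c\epsilon kL}$. By Lemma \ref{lem:sparse}, (d) fails with probability at most $L\exp(Ck/L^3-\epsilon kh)$.

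By \eqref{eq:standing} and $\epsilon\ge L^{-2}$, each of these four bounds is at most $e^{-\epsilon kh/2}$, and their sum is at most $e^{-\epsilon kh/4}$. This has the form claimed. It therefore suffices to show that $S$ is inaccessible whenever (a)--(d) hold.

Fix a design satisfying (a)--(d), suppose that $S$ is accessible, and let $\theta$ be its shortest certificate. From here on, probabilities refer to $\xi$ alone. Since $\theta\neq0$, the variable $Z=\langle\theta,\xi\rangle$ has no atoms, and $P(Z>1)\le q$ by (a). Apply Lemma \ref{lem:few} to $\eta_i=\theta_i\xi_i$ to obtain $r$ and $I$. For $i\notin I$, the first inequality in \eqref{eq:regular} and the minimality of $\ell_i$ give $|\theta_i|\ell_i\le br$. Hence the variables $\tilde\eta_i=\theta_i\xi_i1\{|\xi_i|\le\ell_i\}$ satisfy
\begin{equation}\label{eq:trunc}
|\tilde\eta_i|\le br,\qquad\E\tilde\eta_i^2\le\gamma r^2\qquad(i\notin I).
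\end{equation}

We first measure how much each column of $S$ gains from the rows in $I$. Write $\langle\theta,x\rangle=U(x)+W(x)$, where $U$ collects the coordinates in $I$ and $W$ the others. For $j\le k$, define $\tau_j\in[0,\infty]$ by
\[
e^{-\tau_j}=P\big(U(\xi)\ge U(x_j)\big).
\]
If any columns have $\tau_j\ge l$, the one among them with the least $U(x_j)$ defines a sparse half-space of probability at most $e^{-l}$ that contains them all. By (d), there are fewer than $a_l$ such columns, for each integer $1\le l\le L$.

Let $M$ consist of the clean columns $j\le k$ with $\tau_j\le L/3$. Since $a_{\lfloor L/3\rfloor}\le\epsilon k$, we obtain from (b) and (d)
\begin{equation}\label{eq:M}
|M|\ge(1-2\epsilon)k,\qquad\sum_{j\in M}\tau_j\le k+\sum_{1\le l\le L}a_l\le15k+\epsilon kL .
\end{equation}
The last step uses $2h(1+\log L)\le L$.

Next we show that the other rows must do most of the work. For $j\in M$, put $w_j=W(x_j)=1-U(x_j)$. By \eqref{eq:sub},
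\[
P\big(Z\ge U(x_j)\big)\ge\tfrac12e^{-L/3}>e^{-L/2}=P(Z\ge1-r),
\]
so $w_j>r$. As $U(\xi)$ and $W(\xi)$ are independent,
\[
e^{-\tau_j}P\big(W(\xi)>w_j\big)\le P(Z>1)\le q .
\]
Another use of \eqref{eq:sub} gives $P(\sum_{i\notin I}\tilde\eta_i>w_j)\le2qe^{\tau_j}$. Define
\[
G(t)=\sum_{i\notin I}\E g(t\tilde\eta_i),\qquad G^*(w)=\sup_{t\ge0}\{tw-G(t)\}.
\]
By \eqref{eq:trunc} and $w_j>r$, Lemma \ref{lem:rate} applies to the variables $\tilde\eta_i/w_j$, $i\notin I$. It yields
\begin{equation}\label{eq:each}
G^*(w_j)\ge L_0-\tau_j\qquad(j\in M).
\end{equation}

We now average over $M$. Since $w_j>0$, some $\theta_i$ with $i\notin I$ is nonzero, so $G$ grows at least quadratically. Thus $G^*$ is finite, continuous, convex, nondecreasing and unbounded, with $G^*(0)=0$. Choose $w_0>0$ with $G^*(w_0)=L_0$. Convexity gives $G^*(w)\le L_0w/w_0$ for $0\le w\le w_0$, so \eqref{eq:each} implies $w_j\ge(1-\tau_j/L_0)w_0$. By \eqref{eq:M},
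\[
\bar w:=\frac1k\sum_{j\in M}w_j\ge(1-\delta)w_0,\qquad\text{where }\delta=2\epsilon+\frac{15+\epsilon L}{L_0}<1 .
\]
For $0\le s\le1$, \eqref{eq:g} gives $G(st)\le s^2G(t)$, and hence $G^*(sw_0)\ge s^2G^*(w_0)$. Therefore
\begin{equation}\label{eq:lower}
G^*(\bar w)\ge(1-\delta)^2L_0\ge L_0-6\epsilon L-30 .
\end{equation}

On the other hand, the columns in $M$ are clean, so for every $t\ge0$,
\[
k\big(t\bar w-G(t)\big)=\sum_{i\notin I}\Big\{t\theta_i\sum_{j\in M}z_{ij}-k\,\E g(t\tilde\eta_i)\Big\}\le\sum_{i=1}^nJ_i(M).
\]
By (c) and the definition of $\Delta$,
\begin{equation}\label{eq:upper}
G^*(\bar w)\le\frac n{2k}+\zeta L=L_0+C_0-\frac\Delta2+\zeta L .
\end{equation}
Since $\zeta L+6\epsilon L\le2.2\,\zeta L=0.22\Delta$, inequalities \eqref{eq:lower} and \eqref{eq:upper} give $0.28\Delta\le C_0+30$. This is a contradiction if $C_*\ge4(C_0+30)$.
\end{proof}

Neither of the terms $2L$ and $-3\log L$ can be improved, as the standard estimate for Gaussian designs shows.

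\begin{lemma}[Gaussian Designs]\label{lem:gauss}
Let $X_0$ have iid standard normal entries, let $|S|=k$, and suppose that $L=\log(p/k)\ge5$. If $n\ge k(2L-3\log L+4)$, then $P(A_S\neq\emptyset)\ge1-e^{-ck/L}$.
\end{lemma}

\begin{proof}
For $t>0$ and a standard normal $Z$, put $d=k(1+t^2)+(p-k)\E(|Z|-t)_+^2$. Chandrasekaran, Recht, Parrilo and Willsky \cite[Corollary 3.3 and the proof of Proposition 3.10]{CRPW} show that if $n\ge d+1$, then condition (ii) of Lemma \ref{lem:cert} holds with probability at least $1-\exp(-\frac12(\sqrt{n-1}-\sqrt d)^2)$.

With $\phi$ the normal density, $\E(|Z|-t)_+^2\le2\phi(t)\int_0^\infty u^2e^{-tu}du=4\phi(t)/t^3$. Take $t^2=2L-3\log L\ge L$. Then $4p\phi(t)/t^3\le1.6k$, so $d\le k(2L-3\log L+2.6)$. Thus $d\le2kL$ and $n-1-d\ge0.4k$, which gives the bound.
\end{proof}

We return to the setting of \cite{SH}: a sequence of problems with $n\to\infty$, $p_n/n\to\rho$, and true models $S_n$ with $|S_n|/n\to\kappa$. The laws of the entries may change with $n$.

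\begin{corollary}[The Threshold]\label{cor:threshold}
The following hold whenever $\rho$ exceeds a sufficiently large absolute constant.
\begin{enumerate}
\item[(i)] If $\kappa>(2\log\rho-\log\log\rho-C_*)^{-1}$, then for every sequence of symmetric designs, $P(A_{S_n}\ne\emptyset)\to0$ exponentially fast in $n$.
\item[(ii)] If $\kappa<(2\log\rho-\log\log\rho+6)^{-1}$, then for iid Gaussian designs, $P(A_{S_n}\ne\emptyset)\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For a constant $a$, let $u=2\log\rho-\log\log\rho+a$ and $k=\lceil n/u\rceil$. As $n\to\infty$, $L=\log(p_n/k)$ tends to $\log(\rho u)$, and $\Delta$ tends to
\[
2\log u-3\log\log(\rho u)+\log\log\rho-a .
\]
This in turn tends to $2\log2-a$ as $\rho\to\infty$.

Take $a=-C_*$. For large $\rho$ and then large $n$, we have $\Delta\ge C_*$ and $k\ge L^{C_*}$, and $S_n$ has a subset of size $k$. Theorem \ref{thm:main} applied to this subset, together with Lemma \ref{lem:cert}, gives (i). With $a=6$ we have instead $\Delta\le-4$, and Lemma \ref{lem:gauss} applied to a signed model of size $k$ containing $S_n$ gives (ii).
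\end{proof}

A user of the lasso might be content with a model close to the truth. Corollary 4.1 of \cite{SH} excludes, under \eqref{eq:SH}, models within distance $\epsilon n/\log n$ of $S_n$ for a small $\epsilon>0$. The probability bound in Theorem \ref{thm:main} is strong enough to show that, for large $\rho$, every accessible model misses almost all of such an $S_n$.

\begin{corollary}[Number of Correct Signs]\label{cor:overlap}
For each $0<\epsilon<1$ there is a $\rho_0$ such that the following holds for $\rho\ge\rho_0$. For any sequence of symmetric designs and any true models with $|S_n|\le n$, with probability tending to one, every accessible model $T$ satisfies
\[
|T\cap S_n|<\frac{(1+\epsilon)\,n}{2\log\rho}.
\]
\end{corollary}

\begin{proof}
Let $k$ be the right side rounded up. If the inequality fails, then $S_n$ has an accessible subset of size $k$, by Lemma \ref{lem:cert}. For large $\rho$ and $n$, we have $L=\log(p_n/k)\ge\log\rho$. Hence $n/k\le2L/(1+\epsilon)\le(2-\epsilon)L$, and $\Delta\ge\epsilon L/2\ge C_*$. Moreover, $L$ stays bounded while $k\to\infty$. There are at most $(en/k)^k\le(2eL)^k$ subsets to consider, so Theorem \ref{thm:main} bounds the probability of failure by
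\[
\exp\left(k\log(2eL)-c\epsilon^2kL^{1/4}/4\right).
\]
This tends to zero if $\rho_0$ is large enough.
\end{proof}

\textit{Remark.} The constant $2$ in Corollary \ref{cor:overlap} is optimal. By Corollary \ref{cor:threshold}(ii), for Gaussian designs and large $\rho$, a fixed set of $\lfloor(1-\epsilon)n/(2\log\rho)\rfloor$ true signed variables is accessible with probability tending to one.

\section{Discussion}

We have shown that independence and symmetry of the entries force the Gaussian sample size for accessibility, up to $O(k)$ observations. Since condition (iii) of Lemma \ref{lem:cert} involves only the design, the conclusions hold simultaneously for all responses and all values of $\lambda$. By condition (ii), Theorem \ref{thm:main} also bounds the probability that noiseless basis pursuit recovers a fixed $k$-sparse vector.

The closest earlier results, after \cite{SH}, concern the Donoho--Tanner phase transition. For Gaussian designs, the exact threshold is known for every $\rho$ \cite{DT,ALMT}. Bayati, Lelarge and Montanari \cite{BLM} extended it to a class of subgaussian entries. Oymak and Tropp \cite{OT} extended it to standardized symmetric entries with a uniformly bounded moment of order above four. Recently, Chen, Zhang, Ji, Dong and Liu \cite{Chen} derived it from a flatness condition on the projection onto the row space, which they verify for independent entries under an eighth moment condition. These theorems are more precise than ours where they apply, but they do not cover arbitrary symmetric laws. Only a one-sided comparison is possible in that generality, since a very sparse law produces columns of zeros. Lecu\'e and Mendelson \cite{LM} show that heavy tails can also harm uniform recovery. Our theorem says that such laws cannot help by more than $O(k)$ observations.

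Lower bounds of order $k\log(p/k)$ hold for every design if \emph{all} models of size $k\ge2$ are to be accessible \cite{LN}. They do not carry over to a typical model. Barvinok, Lee and Novik \cite{BLN} construct centrally symmetric polytopes of dimension $k^{1+o(1)}$, with arbitrarily many vertices, in which almost all $k$-sets of vertices span faces. Information-theoretic bounds for general random designs \cite{WWR} depend on the signal-to-noise ratio, which plays no role in accessibility.

The comparison between half-space probabilities and rate functions in Lemma \ref{lem:rate} has a long history in the study of random polytopes, beginning with Dyer, F\"uredi and McDiarmid \cite{DFM}. Brazitikos and Pafis \cite{BP} give a recent version for products of a fixed law, with a square-root prefactor. What we needed here was an estimate with constants independent of the law, and Lemma \ref{lem:few} and the function $g$ serve that purpose.

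We have made no attempt to optimize the constants, and the values of $\rho$ required in Corollary \ref{cor:threshold} are very large. For moderate $\rho$, our only improvement on \eqref{eq:SH} is Theorem \ref{thm:count}. We have not proved that the exact Gaussian curve is an upper bound for every symmetric law at each fixed $\rho$, and we leave this as an open question.

\begin{thebibliography}{99}
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3 (2014).
\bibitem{BR} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.} 31 (1960).
\bibitem{BLN} A. Barvinok, S. J. Lee and I. Novik. Centrally symmetric polytopes with many faces. \emph{Israel J. Math.} 195 (2013).
\bibitem{BLM} M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.} 25 (2015).
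\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{Conference on Learning Theory} (2020).
\bibitem{BP} S. Brazitikos and M. Pafis. Many facets in random polytopes from product and log-concave measures. arXiv:2608.26692.
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12 (2012).
\bibitem{Chen} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu. A projection criterion for Gaussian phase transitions in basis pursuit. arXiv:2612.44452.
\bibitem{DT} D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.} 22 (2009).
\bibitem{DFM} M. E. Dyer, Z. F\"uredi and C. McDiarmid. Volumes spanned by random points in the hypercube. \emph{Random Structures Algorithms} 3 (1992).
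\bibitem{KPW} J. Koml\'os, J. Pach and G. Woeginger. Almost tight bounds for $\epsilon$-nets. \emph{Discrete Comput. Geom.} 7 (1992).
\bibitem{LM} G. Lecu\'e and S. Mendelson. Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.} 19 (2017).
\bibitem{LN} N. Linial and I. Novik. How neighborly can a centrally symmetric polytope be? \emph{Discrete Comput. Geom.} 36 (2006).
\bibitem{Nov} I. Novik. A tale of centrally symmetric polytopes and spheres. arXiv:1711.09310.
\bibitem{OT} S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. \emph{Inf. Inference} 7 (2018).
\bibitem{ST} U. Schneider and P. Tardivel. The geometry of uniqueness, sparsity and clustering in penalized estimation. \emph{J. Mach. Learn. Res.} 23 (2022).
\bibitem{SH} A. Sepehri and N. Harris. The accessible lasso models. arXiv:1501.02559.
\bibitem{Tib} R. Tibshirani. Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. Ser. B} 58 (1996).
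\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16 (1971).
\bibitem{WWR} W. Wang, M. J. Wainwright and K. Ramchandran. Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. \emph{IEEE Trans. Inform. Theory} 56 (2010).
\bibitem{ZYC} H. Zhang, W. Yin and L. Cheng. Necessary and sufficient conditions of solution uniqueness in 1-norm minimization. \emph{J. Optim. Theory Appl.} 164 (2015).
\bibitem{Zie} G. M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.
\end{thebibliography}

\end{document}
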